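# Learning Modal Decision Trees from Queries: When the Smallest Tree Is Easy to Find

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal decision trees classify Kripke models, and their efficient learnability was left open when they were introduced. We study this problem with membership and equivalence queries over finite Kripke models. For trees that have a modal decision at the root and no back-edges, we give a polynomial-time algorithm that returns an equivalent tree of *minimum size* among those without back-edges. The corresponding task for propositional trees is NP-hard. For each fixed $b$, trees with at most $b$ back-edges per branch are also learnable in polynomial time, given a size bound and with automata as hypotheses. If one-way functions exist, neither the bound on back-edges nor the membership queries can be dropped. Finally, the simpler existential trees used in applications are learnable in polynomial time by trees of the same kind and of polynomial size.

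**Keywords:** Decision trees · Modal logic · Exact learning · Optimal trees

## 1 Introduction

A decision tree is interpretable only as long as it is small, and small trees are hard to find. This has been known since the seventies [14], and better access to the target does not remove the difficulty. In Angluin's model [1], a learner may ask for the class of any instance and submit hypotheses to be refuted. Propositional trees are learnable in this model in polynomial time [3, 7], but with hypotheses that are not trees. Learning with queries a tree no larger than the target is NP-hard [15], and so is minimizing a tree that is given explicitly [21].

Della Monica, Pagliarini, Sciavicco, and Stan [11] generalized decision trees to modal logic. Their *modal decision trees* extend a formula by one symbol at each node, and use *back-edges* to close its parentheses. Simpler versions have been applied to time series and images [17, 18, 20], and first-order relatives go back to [4]. These trees are extracted by greedy heuristics, and [11] leaves open both efficient learning and the approximation of optimal trees, recalling that optimality is NP-hard already in the propositional case. Query learning is understood for formulas built from letters with $\Diamond$ and $\wedge$ [8], while richer fragments raise difficulties [9].

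In this paper we show that, for a learner with queries, modal decisions can make optimal trees *easier* to find. We prove the following.

- A tree with a modal root and no back-edges can be learned exactly in polynomial time. The output is a smallest equivalent tree without back-edges, and no hypothesis is larger (Theorem 1). The modal depth, the number of letters, and the alternation of $\Diamond$ and $\Box$ are unrestricted.
- Any tree with at most $b$ back-edges per branch can be learned, given a size bound and with automata as hypotheses, in time polynomial for fixed $b$ (Theorem 2).
- If one-way functions exist, polynomial-time learning is impossible for unbounded $b$. Without membership queries, it is impossible already for $b=0$ (Theorem 3).
- The existential trees used in applications can be learned in polynomial time by trees of the same kind and of polynomial size (Theorem 4).

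The first result rests on the fact that a tree without back-edges computes a minimax value in the left-to-right order of its leaves. Placing two instances of different classes under a common initial world reveals which one reaches the earlier leaf. This order is invisible in the propositional case, and it is enough to certify optimal splits from the top down.

Ordered leaves also appear in the translation of first-order trees into rule lists [4] and in lexicographic preference trees, which are learned greedily from comparisons [6]. Theorem 2 applies the multiplicity-automata method [3, 16]. Theorem 3 combines the encoding of computations in instances [10, 19] with validity checks in the spirit of [2].

Section 2 fixes the definitions. Section 3 proves Theorems 1–3. Section 4 treats PAC learning, minimization, and the trees used in applications.

## 2 Preliminaries

We fix a finite set of classes and consider $n\ge2$ propositional letters. A *model* is a finite Kripke model with an initial world, where formulas are evaluated. *Decisions* come in the complementary pairs $\top,\bot$ and $p,\neg p$ and $\Diamond\top,\Box\bot$; the last two are *modal*.

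**Definition 1 (modal decision tree [11]).** A *modal decision tree* is a finite full binary tree with a class on each leaf and complementary decisions on the two edges that leave each other node. A non-leaf node may have a *back-edge* to a proper ancestor other than the root, subject to these conditions:

1. no two back-edges have the same target;
2. a back-edge that starts strictly between the ends of another also ends strictly between them;
3. a non-leaf node entered by $\bot$ or $\Box\bot$ has a back-edge.

The *size* $|\tau|$ is the number of non-leaf nodes. A tree is *plain* if it has no back-edges, and *modal-rooted* if the decisions at its root are modal.

**Definition 2 (path-formula, run).** Let $\pi=\nu_0\dots\nu_t$ be a downward path. Its *path-formula* $\varphi_\pi$ is $\top$ if $t=0$, and the decision $\lambda$ on its first edge if $t=1$. If $t>1$, let $\mu$ be the node among $\nu_2,\dots,\nu_{t-1}$ with a back-edge to $\nu_1$, or $\mu=\nu_1$ if there is none. With $\gamma=\varphi_{\nu_1\dots\mu}$ and $\psi=\varphi_{\mu\dots\nu_t}$, the formula $\varphi_\pi$ is:

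| first and last edge of $\pi$ go | $\lambda\ne\Diamond\top$ | $\lambda=\Diamond\top$ |
|---|---|---|
| both left or both right | $\lambda\wedge(\gamma\wedge\psi)$ | $\Diamond(\gamma\wedge\psi)$ |
| in opposite directions | $\lambda\to(\gamma\to\psi)$ | $\Box(\gamma\to\psi)$ |

The formula of a node is that of its path from the root. A *run* starts at the root, repeatedly moves to the child whose formula is true, and returns the class of the leaf that it reaches.

This is Definition 6 of [11]: by induction, a path-formula is implicative in the sense of that paper exactly when the first and last edges go in opposite directions. Siblings have complementary formulas, and reflecting a tree changes no path-formula.

In a plain tree, an edge labeled $\bot$ leads to an unreachable leaf, so we assume that $\top$ and $\bot$ do not occur. Its *modal depth* is the largest number of edges labeled $\Diamond\top$ on a branch.

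**Definition 3 (exact learning).** A *membership query* asks for the class that the target assigns to a model. An *equivalence query* submits a polynomial-time evaluable hypothesis, and receives either confirmation or a model on which it errs. A learner must reach a confirmed hypothesis. It runs in *polynomial time* if its time is polynomial in $n$, the size $s$ of the target, and the size $L$ of the largest counterexample.

A *decision list* is a sequence of rules of the form "if this feature (or its negation) holds, output this bit", with an unconditional rule as default. The first applicable rule *fires*. The following fact is standard [5].

**Lemma 1.** *A decision list over $N$ Boolean features can be learned with $O(N^2)$ counterexamples and polynomial-time updates, using decision lists as hypotheses.*

*Proof.* Give all $4N+2$ rules level 1, keep them sorted by level, and on each counterexample increase the level of the rule that fired. By induction, the $t$-th rule of the target never exceeds level $t$: at that level it is preceded by all earlier target rules, so it is correct whenever it fires. The target needs at most $N+1$ rules, including the default. Hence no rule of level above $N+1$ ever fires. ∎

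## 3 Learning Modal Decision Trees

We start with plain trees, whose leaves we order from left to right.

**Definition 4 (value).** The *value* $v_\nu(w)$ of a world $w$ at a node $\nu$ of a plain tree is the following leaf.

- If $\nu$ is a leaf, it is $\nu$.
- If $\nu$ tests a letter, it is the value of $w$ at the child whose decision holds in $w$.
- If $\nu$ is modal and $w$ has no successors, it is the leaf entered by $\Box\bot$.
- Otherwise, take the values of the successors of $w$ at the child entered by $\Diamond\top$. It is their minimum if that is the left child, and their maximum if it is the right one.

The value of a model is that of its initial world at the root.

**Lemma 2.** *In a plain tree, a model satisfies the formula of a left child $\mu$ if and only if its value is at most the last leaf below $\mu$. Consequently, every run ends at the value of the model.*

*Proof.* Let $\ell$ be that leaf. We show that $w\Vdash\varphi_{\nu\dots\mu}$ if and only if $v_\nu(w)\le\ell$, for each proper ancestor $\nu$ of $\mu$. For the parent of $\mu$ this is the definition. Otherwise, let $\psi$ be the formula of the path without its first edge.

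If the first edge goes left, the formula is equivalent to $\lambda\wedge\psi$ or $\Diamond\psi$, and the leaves of the other subtree are greater than $\ell$. If it goes right, the formula is equivalent to $\lambda\to\psi$ or $\Box\psi$, and those leaves are smaller. The claim follows by induction, because a minimum (resp., maximum) is at most $\ell$ exactly when some (resp., every) argument is. ∎

Call a plain tree *sorted* if its leaves carry labels in $\{1,\dots,r\}$ that are non-decreasing from left to right. We first learn sorted trees, and then reduce the general problem to this one.

A *word* $x=x_0\dots x_t$ of *length* $t$ is a sequence of valuations, seen as a model that is a chain. We assume the modal depth of the target is unknown throughout.

**Lemma 3.** *Let $\rho$ and $h$ be sorted trees of modal depth at most $d$. Given $h$, membership queries to $\rho$, and a model on which they differ, one can find in polynomial time a word of length at most $d$ on which they differ.*

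*Proof.* For a possibly empty sequence of valuations $y$ and a model $u$, let $yu$ be the chain $y$ followed by $u$. Let $a$ be the initial valuation of $u$, and let $u_1,\dots,u_k$ be $u$ with the initial world moved to each of its successors.

By Definition 4, the numbers $\rho(ya),\rho(yau_1),\dots,\rho(yau_k)$ all lie on one side of $\rho(ya)$, and $\rho(yu)$ is the one farthest from it. The same holds for $h$. So, if $\rho$ and $h$ differ on $yu$, they differ on the word $ya$ or on some $yau_i$, and queries tell us which.

Start with $y$ empty and iterate. Once $y$ has $d$ valuations, neither tree distinguishes $yu$ from $ya$, so the process stops by then. ∎

Fix a sorted target $\rho$, and consider only words of length at most $D$. Their $N=(n+1)(D+1)$ *features* are "position $j$ exists and satisfies $p$" and $e_j$, which says that position $j+1$ exists.

For $1\le i<r$, let $\theta_i(x)=1$ if $\rho(x)\le i$, and $\theta_i(x)=0$ otherwise. Each $\theta_i$ is a decision list. Indeed, unless it is constantly 0, follow the branch to the last leaf labeled at most $i$. When the decision on an edge fails, output 0 if the edge goes left and 1 if it goes right; by default, output 1.

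The learner keeps a hypothesis $\hat\theta_i$ for each $\theta_i$, as in Lemma 1. To *check* a word $x$ is to query $\rho(x)$ and compare $\theta_i(x)$ with $\hat\theta_i(x)$ for all $i$. The lists need not fit together in any tree. The main lemma says that we can either refute one of them or merge them at no cost in size.

**Lemma 4.** *Given decision lists $\hat\theta_1,\dots,\hat\theta_{r-1}$, one can find in polynomial time, with membership queries, either a word that fails its check or a sorted tree $h$ with the following properties: $|h|\le|\rho|$, and $h(x)\le i\iff\hat\theta_i(x)=1$ for all $i$ and all words $x$ of length at most $D$.*

*Proof.* A *region* $\Gamma$ at position $j$ is the set of words obtained by fixing $x_0,\dots,x_{j-1}$, requiring $x_j$ to exist, and fixing some of its letters. Trees are evaluated on $\Gamma$ starting from position $j$.

Given an interval of labels $[\alpha,\beta]$, a *split* is a pair $(\delta,m)$. It stands for a node that sends the words satisfying $\delta$ to the left, with labels in $[\alpha,m]$, and the others to the right, with labels in $[m,\beta]$. In a *literal* split, $\delta$ is a literal at position $j$ on a letter not fixed by $\Gamma$, and $\alpha\le m\le\beta$. If $j<D$, there are also the *modal* splits $(e_j,\beta)$ and $(\neg e_j,\alpha)$.

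A split is *sound* for a family of functions $(\eta_i)$ if, within $\Gamma$:

- (S1) $\eta_i=1$ on $\delta$, for $m\le i<\beta$;
- (S2) $\eta_i=0$ on $\neg\delta$, for $\alpha\le i<m$;
- (S3) if the split is modal, no $\eta_i$ with $\alpha\le i<\beta$ depends on $x_j$ on the words that satisfy $e_j$.

For decision lists, we can decide soundness in polynomial time and find one or two words that witness a violation. Indeed, a given rule fires on a conjunction of features and negated features, whose satisfiability is decided by trying each length. For (S3), try each pair of rules with different outputs. The two words must satisfy their constraints on $x_j$ separately and all other constraints jointly.

The procedure $\mathrm{Build}(\Gamma,\alpha,\beta)$ is as follows. The whole computation stops as soon as a check fails.

1. While $\alpha<\beta$, increase $\alpha$ if $\hat\theta_\alpha=0$ on $\Gamma$, or else decrease $\beta$ if $\hat\theta_{\beta-1}=1$ on $\Gamma$, until neither applies. If $\alpha=\beta$, return a leaf with this label. Otherwise, find $x,y\in\Gamma$ with $\hat\theta_\alpha(x)=1$ and $\hat\theta_{\beta-1}(y)=0$, and check them.
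2. For every split that is unsound for $(\hat\theta_i)$, check words that witness this.
3. Choose a split $(\delta,m)$ that is sound for $(\hat\theta_i)$, a literal one if possible. If it is literal, check the words $x',y'$ obtained from $x,y$ by flipping the letter of $\delta$ at position $j$.
4. Return a node that tests $\delta$, with subtrees built for $[\alpha,m]$ on $\delta$ and for $[m,\beta]$ on $\neg\delta$. For a modal split, the side $\neg e_j$ is a leaf. On the side $e_j$, fix the rest of $x_j$ arbitrarily and pass to position $j+1$.

We start with all words and the interval $[1,r]$. Assume that no check fails.

*A sound split exists.* Let $\sigma=\max(\alpha,\min(\rho,\beta))$ on $\Gamma$, and let $\mathrm{opt}(\sigma)$ be the least size of a sorted tree that computes it. One such tree is obtained by following $\rho$ along $x_0\dots x_{j-1}$ and clipping the labels. Narrowing the interval in step 1 cannot increase $\mathrm{opt}(\sigma)$.

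After step 1, $\sigma(x)=\alpha<\beta=\sigma(y)$. Let $\tau^*$ be an optimal tree for $\sigma$, with labels in $[\alpha,\beta]$. Its root defines a split $(\delta^*,m^*)$ that is sound for $(\theta_i)$. For a modal root, this uses the fact that the leaf entered by $\Box\bot$ is the first or the last one, and so has label $\alpha$ or $\beta$. By step 2, this split is sound for $(\hat\theta_i)$ as well.

*Correctness and time.* By induction, (S1)–(S3) show that the returned tree realizes $\hat\theta_i$ on $\Gamma$ for $\alpha\le i<\beta$, including the indices dropped in step 1. No feature is tested twice on a branch. Calls at the same depth have disjoint index sets $[\alpha,\beta)$. Hence at most $rN$ calls get past step 1.

*Size.* We prove by induction that the returned tree has size at most $\mathrm{opt}(\sigma)$. If the chosen split is modal, no literal split is sound, so the root of $\tau^*$ is modal. Its subtree entered by $\Diamond\top$ computes $\sigma$ on the new region, and we are done.

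Suppose that the chosen split is literal. Put $\sigma_L=\min(\sigma,m)$ and $\sigma_R=\max(\sigma,m)$. We need

$$\mathrm{opt}(\sigma)\ \ge\ 1+\mathrm{opt}(\sigma_L|_\delta)+\mathrm{opt}(\sigma_R|_{\neg\delta}).\tag{1}$$

If $m>\alpha$, then (S2) shows that $x$ satisfies $\delta$ and that $\hat\theta_\alpha(x')=0$. Both words were checked, so $\sigma_L(x)\ne\sigma_L(x')$. Every tree for $\sigma_L$ therefore tests the letter of $\delta$ at position $j$, and this node disappears on restriction to $\delta$. The argument for $y,y'$ is symmetric. Thus

$$
\begin{aligned}
\mathrm{opt}(\sigma_L)&\ge1+\mathrm{opt}(\sigma_L|_\delta)&&\text{if }m>\alpha,\\
\mathrm{opt}(\sigma_R)&\ge1+\mathrm{opt}(\sigma_R|_{\neg\delta})&&\text{if }m<\beta.
\end{aligned}\tag{2}
$$

If $m\in\{\alpha,\beta\}$, one of $\sigma_L,\sigma_R$ is constant and the other is $\sigma$, so (1) follows.

Let $\alpha<m<\beta$. As $\sigma$ depends on $x_j$, the condition $\delta^*$ is a literal. If it has the same letter as $\delta$, clipping the subtrees of $\tau^*$ gives (1).

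Otherwise, we claim that $m^*=m$. If $m^*<m$, then on a word satisfying $\delta^*\wedge\neg\delta$ the list $\hat\theta_{m^*}$ would be 1 by (S1) and 0 by (S2). The case $m<m^*$ is symmetric. Now, replacing the right (resp., left) subtree of $\tau^*$ with a leaf labeled $m$ gives a tree for $\sigma_L$ (resp., $\sigma_R$). Hence

$$\mathrm{opt}(\sigma_L)+\mathrm{opt}(\sigma_R)\le\mathrm{opt}(\sigma)+1,$$

and (1) follows from (2). For the initial call, $\mathrm{opt}(\sigma)\le|\rho|$. ∎

**Lemma 5.** *Given $r$, a sorted tree $\rho$ can be learned deterministically in time polynomial in $r,n,|\rho|,L$, with sorted trees of size at most $|\rho|$ as hypotheses.*

*Proof.* Start with $D=0$ and repeatedly apply Lemma 4. If a check fails, update an erring list. Otherwise, submit $h$, and use Lemma 3 to turn a counterexample into a word of length at most $|\rho|$. If its length exceeds $D$, raise $D$ to it and reset the lists. If not, some list errs on the word, and we update that list.

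The value of $D$ changes at most $|\rho|$ times, and for each value there are $O(rN^2)$ updates. ∎

An arbitrary target is not sorted, but a modal root allows us to sort it.

**Theorem 1 (optimal learning).** *Modal-rooted plain trees are exactly learnable in deterministic polynomial time from membership and equivalence queries. Every hypothesis, including the output, is a plain tree no larger than the smallest plain tree equivalent to the target.*

*Proof.* Query the class $c_0$ of a world without successors, and submit the constant $c_0$. If it is rejected, the target is not constant. The target ignores the initial valuation, so a smallest equivalent plain tree $\tau$ is modal-rooted: otherwise, fixing that valuation would give a smaller one. (Here a model can be assumed to have no edge into its initial world, by copying that world.) After reflection, the left edge of the root is $\Diamond\top$ and leads to a subtree $\tau'$.

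Write $[u_1,\dots,u_k]$ for the disjoint union of models $u_1,\dots,u_k$ under a new initial world that sees their initial worlds. By Lemma 2, its class is that of the least value of a $u_i$ in $\tau'$. The *color* of $u$ is the class of $[u]$. If $u$ and $u'$ have different colors, the class of $[u,u']$ tells which has the smaller value.

Maintain a set $Q$ of models, initially an arbitrary singleton. Sorting $Q$ by value divides it into maximal blocks of equal color. The blocks can be computed with $O(|Q|^2)$ queries: the first consists of the models not preceded by one of another color, and we remove it and repeat. Adding a model to $Q$ either increases the number of blocks or preserves all existing block indices.

Let $c_1,\dots,c_r$ be the colors of the current blocks. Run the learner of Lemma 5, answering it as follows.

- For a membership query $u$, add $u$ to $Q$ and return its block index.
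- For a hypothesis $h$, submit the tree whose left edge $\Diamond\top$ leads to $h$, with each label $i$ replaced by $c_i$, and whose right leaf is $c_0$. In a counterexample, the initial world has successors, which give models $u_1,\dots,u_k$. Add them to $Q$, and return one whose block index differs from $h(u_i)$.

Whenever the number of blocks increases, restart the learner instead of answering, and keep $Q$. If there is no restart, the required $u_i$ exists, since otherwise both trees would output the color of the least index.

Consider any moment between restarts. Label the leaves of $\tau'$ that are values of models in $Q$ by their block indices, and extend this to a non-decreasing labeling by $1,\dots,r$. The result is a sorted tree of size $|\tau'|$ that is consistent with all answers since the last restart. The learner has therefore behaved as it would on this target, so its time and size bounds apply.

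In particular, each submitted tree has size at most $1+|\tau'|=|\tau|$. The number of blocks is at most the number of leaves of $\tau'$, so there are fewer than $|\tau|$ restarts. ∎

We now allow back-edges. Cut a path from the root at the nodes that have a back-edge, and call the pieces *stretches*.

**Lemma 6.** *A run follows a path from the root if and only if, in each stretch, the nodes entered by the last left edge and by the last right edge (when they exist) have true formulas.*

*Proof.* Let $\nu_0,\nu_1,\dots$ be the path, and let $\lambda_i$ and $\psi_i$ be the decision and the formula of the left child of $\nu_i$. Unfolding Definition 2 along its argument $\psi$ gives $\psi_i=C_i[\lambda_i]$, for a monotone context $C_i$.

If $\nu_{i+1}$ has no back-edge, then $C_{i+1}=C_i[O[\cdot]]$, where $O$ is the operator of the edge $\nu_i\nu_{i+1}$ with $\gamma=\top$. Hence $\psi_i\equiv C_{i+1}[\top]$ if this edge goes left, and $\psi_i\equiv C_{i+1}[\bot]$ if it goes right. Every later $\psi_k$ in the stretch has the form $C_{i+1}[\xi]$. So $\psi_k$ implies $\psi_i$ in the first case, and $\neg\psi_k$ implies $\neg\psi_i$ in the second. ∎

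A *multiplicity tree automaton* has transitions weighted in a field, and maps a term to the sum of the weights of its runs. We use the following result of Marušić and Worrell [16]. Over a fixed finite field and ranked alphabet, these automata are exactly learnable from membership and equivalence queries, with terms represented as DAGs. The time is polynomial in the number of states of a minimal automaton and in the size of the largest counterexample.

**Theorem 2 (few back-edges).** *Given $s$, modal decision trees of size at most $s$ with at most $b$ back-edges on each branch are exactly learnable from membership and equivalence queries, with automata as hypotheses, in time $n^{O(b^2+1)}\,\mathrm{poly}(s,L)$.*

*Proof.* Encode a world of a finite tree-shaped model by $n$ unary symbols, which spell its valuation, above the list of its successors. Identify the classes with non-zero elements of a finite field. Let $F$ map each well-formed term to its class and every other term to 0.

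A well-formed DAG describes a Kripke model of comparable size, so we can answer membership queries to $F$. Conversely, the unraveling of a model to depth $s$ has the same class and a DAG of polynomial size. Thus automata can serve as hypotheses, and counterexamples can be translated. It remains to construct a small automaton for $F$.

By Lemma 6, reaching a given leaf is a conjunction of at most $2(b+1)$ path-formulas. Each is a *spine* of operators, obtained by unfolding Definition 2 along $\psi$, with side formulas $\gamma$ that are again path-formulas. Each non-trivial side formula uses its own back-edge. So the conjunction has at most $k=2(b+1)^2$ spines.

The *$j$-profile* of a world records:

1. whether it has a successor;
2. for each spine, the truth value of the subformula headed by its modal operator at modal depth $j$, if any;
3. for each spine, the first false literal among its decisions at modal depth $j$, if any.

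There are at most $2^{k+1}(2n+1)^k$ profiles. A profile determines the truth value of each spine from its first operator or decision at depth $j$ onward. Indeed, the side formulas at that depth are determined by induction on their nesting. The first operator whose decision or side formula fails then settles the value, and if none fails, the modal subformula or final decision does.

Items 1 and 2 can therefore be accumulated along the list of successors from their $(j+1)$-profiles. Item 3 describes a conjunction of literals, so it can be guessed and then verified letter by letter, and exactly one guess succeeds. The depth, capped at $s+1$, is guessed too and is required to be 0 at the root.

This automaton has exactly one accepting run on the terms that reach the leaf, and none on other terms. Weighting it by the class of the leaf and summing over the leaves gives an automaton for $F$ with $s^2n^{O(k)}$ states. ∎

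Both restrictions in these positive results are needed.

**Theorem 3 (limits).** *Suppose that one-way functions exist. Then, for any polynomial-time evaluable hypotheses:*

1. *modal-rooted plain trees are not learnable in polynomial time from equivalence queries alone;*
2. *modal decision trees are not learnable in polynomial time from membership and equivalence queries.*

*Proof.* By [12, 13], there is a pseudorandom family of Boolean functions $F_\kappa(x)$ computed by polynomial-size circuits in $(\kappa,x)$. By duplicating gates, arrange the circuit in layers $1,\dots,d$ as follows. The first layer is the output gate $o$, and the last consists of literals of $x$ and $\kappa$. Every layer but the last has only conjunctions or only disjunctions, each with two distinct inputs in the next layer. Every gate is connected to $o$.

Use a letter for each gate, one for each bit of $x$, and two letters $z,t$. The *copy for $x$* has the gates as worlds, each seeing its inputs. A world satisfies its own gate letter and the true bits of $x$, and $t$ marks the last-layer gates that are true literals of $x$. In the model $K_x$, the initial world sees the outputs of two copies: the one for $x$, marked by $z$, and the one for the bitwise complement of $x$.

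Let $g_1,\dots,g_e$ be the last-layer gates that are true literals of $\kappa$. Let $Q_j$ be $\Diamond$ if layer $j$ is disjunctive and $\Box$ otherwise, and put

$$\chi_\kappa=\Diamond\bigl(z\wedge Q_1\cdots Q_{d-1}(t\vee g_1\vee\dots\vee g_e)\bigr).$$

Then $K_x\Vdash\chi_\kappa$ if and only if $F_\kappa(x)=1$. Up to equivalence, $\chi_\kappa$ is the formula of a left leaf of a plain tree with a single branch of non-leaf nodes: use left edges for $\wedge,\Diamond$ and right edges for $\vee,\Box$. Give class 1 to this leaf and all earlier ones. By Lemma 2, this modal-rooted tree $\tau_\kappa$ computes $\chi_\kappa$.

Equivalence queries can be replaced with random examples [1]. A learner as in item 1 would thus predict $F_\kappa$ on a fresh random input with constant advantage, contradicting pseudorandomness.

For item 2, consider the following *forbidden* formulas. Here $g$ is a gate in layer $j$, with inputs $g',g''$ if $j<d$, while $f$ is any other gate and $\ell$ is a literal of $x$.

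- $\Diamond\neg o$ and $\Diamond^j(g\wedge f)$;
- for $j<d$: $\Diamond^j(g\wedge\Box\neg g')$, $\Diamond^j(g\wedge\Box\neg g'')$, $\Diamond^j(g\wedge\Diamond(\neg g'\wedge\neg g''))$, and $\Diamond^j(\ell\wedge\Diamond\neg\ell)$;
- if $g$ is the literal $\ell$: $\Diamond^d(g\wedge\ell\wedge\neg t)$ and $\Diamond^d(g\wedge\neg\ell\wedge t)$;
- if $g$ is a literal of $\kappa$: $\Diamond^d(g\wedge t)$.

Each is the formula of a left leaf of a single-branch plain tree. Call the path to its right sibling a *test*. A model that follows a test falsifies its forbidden formula. Every $K_x$ follows every test, by Lemma 6. Indeed, the forbidden formula is false, and the formula at the last left edge is one of

$$\Diamond\top,\quad\Diamond^jg,\quad\Diamond^j(g\wedge\Diamond\neg g'),\quad\Diamond^j(\ell\wedge\Diamond\top),\quad\Diamond^d(g\wedge\ell),\quad\Diamond^d(g\wedge\neg\ell).$$

All of these hold, because both copies are present.

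Concatenate the tests and then $\tau_\kappa$, putting a left edge $\top$ before each. Add a back-edge from the last node of each test to its first node. All edges that leave this chain before $\tau_\kappa$ lead to leaves of class 0. This is a modal decision tree of polynomial size. Each completed test contributes a context $\top\wedge(\gamma\wedge\cdot)$ with $\gamma$ true at the initial world. So the tree runs each test, and finally $\tau_\kappa$, from that world.

Whether a model passes all tests does not depend on $\kappa$. If it does, then below each successor of its initial world the circuit is faithfully reproduced, up to duplication, on the input $x$ written in that successor. Its class is then the disjunction of the values $F_\kappa(x)$ over the successors that satisfy $z$. Hence every membership query can be answered with polynomially many calls to $F_\kappa$, and a learner again contradicts pseudorandomness. ∎

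## 4 Applications

Theorem 1 solves two problems whose propositional versions are NP-hard [15, 21].

**Corollary 1 (PAC learning).** *Modal-rooted plain trees are PAC learnable with membership queries, under every distribution, in polynomial time and by plain trees no larger than the target.*

*Proof.* Replace each equivalence query with a test on a random sample [1]. The output is one of the submitted hypotheses. ∎

**Corollary 2 (minimization).** *Given a modal-rooted plain tree, a smallest equivalent plain tree can be computed in polynomial time.*

*Proof.* Constant trees are detected by listing the reachable leaves. Otherwise, run the algorithm of Theorem 1. Each reachable leaf of the subtree entered by $\Diamond\top$ is the value of a word, which can be read off its branch. Initialize $Q$ with one such word per leaf. Then no restart occurs, and the sorted target is known explicitly. By Lemma 3, its equivalence with a hypothesis can be decided on words, by testing each pair of branches for joint satisfiability. ∎

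Applications use trees that have several accessibility relations and only existential decisions, but that may continue after a modal decision fails. The next definition is modeled on those of [17, 18, 20].

**Definition 5 (existential tree).** Let $\mathcal X$ be a finite set of relations. An instance is a Kripke structure with a non-empty set $W$ of initial worlds. Each non-leaf node of an *existential tree* carries a literal $\ell$ or a decision $\langle X\rangle\ell$ with $X\in\mathcal X$; in the latter, $\ell$ may also be $\top$. Let $W'$ be the set of worlds of $W$, resp., of $X$-successors of worlds of $W$, that satisfy $\ell$. The run goes left with $W'$ if it is non-empty, and right with $W$ otherwise.

Letters may now be dependent, as threshold conditions on a numerical attribute are. We only assume that an admissible valuation satisfying a given conjunction of literals can be found in polynomial time, or shown not to exist.

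**Theorem 4 (existential trees).** *Existential trees of size $s$ are exactly learnable from membership and equivalence queries in time polynomial in $s,n,|\mathcal X|,L$, with existential trees of size $O(s^2n|\mathcal X|)$ as hypotheses.*

*Proof.* Let each step of a word carry one relation. By induction on the tree, the leaf reached by an instance is the least leaf reached by a word that labels a finite walk from $W$. Indeed, the instance goes left exactly when one of these words does.

The reduction in Theorem 1 therefore applies, with disjoint union in place of $[\cdots]$ and no added root. Lemma 3 applies too, the farthest value being the minimum. Here modal depth counts the successful modal decisions on a branch. It remains to adapt Lemma 4.

The features are now all decisions at positions $0,\dots,D$, so $N=O((D+1)n|\mathcal X|)$. Each $\theta_i$ is again a decision list. A conjunction of features and negated features is solved by trying each length and, independently at each step, each relation.

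A region at position $j$ fixes the earlier valuations and relations. It imposes literals on $x_j$ and the failure of some modal decisions at $j$. A split is any pair $(\delta,m)$ with $\alpha\le m\le\beta$, where $\delta$ is a decision at $j$ that is not constant on the region. Condition (S3) refers to the words that satisfy $\delta$. When $\langle X\rangle\ell$ succeeds, we fix an admissible $x_j$ and the relation $X$. The new region imposes on $x_{j+1}$ the condition $\ell$ and the negation of each $\ell'$ for which $\langle X\rangle\ell'$ has failed.

On any region, the clipped target is computed by a sorted existential tree starting at position $j$: resolve the earlier decisions, and turn those that look at $x_j$ into literals. After step 1 of Build, this function is not constant. The first node whose decision is not constant on the region then gives a split that is sound for $(\theta_i)$, and hence, by step 2, for $(\hat\theta_i)$.

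The arguments for correctness and time are unchanged. They give a tree of size at most $rN$ and modal depth at most $D$. By Lemma 3, $D$ never exceeds $s$, and $r\le s+1$. The size bound follows. ∎

## 5 Conclusions

With membership and equivalence queries, modal decision trees are learnable in polynomial time when the number of back-edges per branch is bounded. If one-way functions exist, they are not when it is unbounded. With a modal root and no back-edges, even a smallest plain tree can be found, so the hardness of optimal propositional trees does not carry over to this case.

The algorithms query arbitrary finite Kripke models. They apply, for instance, to the extraction of a tree from a classifier that accepts such models. They do not cover learning from a fixed dataset alone, or teachers that accept only time series or images. We also leave open whether the hypotheses of Theorem 2 can be trees, and whether those of Theorem 4 can have minimum size.
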